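# Online Markov Decision Processes with Restricted Policy Classes: A Threshold for Square-Root Regret under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online learning in finite Markov decision processes with a known transition kernel, rewards set by an oblivious adversary, and bandit feedback. Every stationary policy is assumed to contract distributions by a factor $e^{-1/\tau}$ per step. With an additional lower bound on stationary probabilities, Neu, György, Szepesvári and Antos obtained expected regret $\tilde O(\sqrt T)$, with a factor that grows with the number of states. We determine how far this factor can be replaced by the dimension of the class of reference policies. For $A$ actions and deterministic classes of Natarajan dimension $d$, we find the minimax expected regret, in the worst case over state spaces, kernels and classes, to within a factor $O(\ln^2T)$. For fixed $\tau$ and $A$ and for $d\le T$, it is $\tilde\Theta(\sqrt{dT})$ if $\kappa=\tau\ln A\le1$, and $\tilde\Theta\big(d^{1/(1+\kappa)}T^{\kappa/(1+\kappa)}\big)$ if $\kappa>1$. For fixed $\tau$ and large $T$, we also determine the regret of every individual kernel against its hardest class of at most $T$ policies, up to logarithmic factors.**

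## I. Introduction

This paper concerns an agent that acts for $T$ steps, without restarts, in a finite Markov decision process (MDP) with state space $\mathcal X$ and $A$ actions. The transition kernel is known. The reward function changes from step to step according to a sequence fixed in advance, and the agent sees only the rewards it collects. Its performance is measured by the regret against the best member of a class $\Pi$ of stationary policies.

Neu et al. [15] treated the class of all policies. Suppose that every policy has mixing time at most $\tau$, where $\tau\ge1$, and gives every state stationary probability at least $\beta$. Then, for large $T$, their algorithm has regret of order
$$\sqrt{\tau^3TA\ln(A)\ln(T)/\beta}.$$
Since $1/\beta\ge|\mathcal X|$, this says nothing when the states outnumber the time steps.

Those authors note that independent states give the contextual problem of Lazaric and Munos [11], and they set aside the restricted policy classes studied there. In contextual problems, restricting the class is what removes the number of states from the regret. It is therefore natural to ask whether $1/\beta$ can be replaced by the dimension $d$ of $\Pi$. For example, a producer facing arbitrary prices may have a huge, well-modeled state space, yet wish to compete only with threshold rules.

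We show that the answer depends on $\kappa=\tau\ln A$. For fixed $\tau$ and $A$, regret $\tilde O(\sqrt{dT})$ is attainable uniformly over state spaces **if and only if $\kappa\le1$**. Above this threshold, the optimal exponent of $T$ is $\kappa/(1+\kappa)$. The threshold balances two effects: a decision made $k$ steps ago can still matter with probability $e^{-k/\tau}$, while there are $A^k$ ways to make $k$ decisions. Table I compares this result with earlier ones.

| paper | reference class | feedback | actions affect states | regret |
|---|---|---|---|---|
| Even-Dar et al. [6] | all policies | full | yes | $O(\sqrt T)$ |
| Abbasi-Yadkori et al. [1] | $M$ policies | full | yes | $O(\sqrt{T\ln M}+\ln M)$ |
| Lazaric and Munos [11] | VC dimension $d$ | labels | no | $\tilde O(\sqrt{dT})$ |
| Auer et al. [2] | $M$ policies | bandit | no | $O(\sqrt{T\ln M})$ |
| Neu et al. [15] | all policies | bandit | yes | $\tilde O(\sqrt{T/\beta})$ |
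| this paper, $\kappa\le1$ | dimension $d$ | bandit | yes | $\tilde\Theta(\sqrt{dT})$ |
| this paper, $\kappa>1$ | dimension $d$ | bandit | yes | $\tilde\Theta\big(T(d/T)^{1/(1+\kappa)}\big)$ |

TABLE I. Regret for fixed $\tau$ and $A$, and $d\le T$. A tilde hides powers of $\ln T$.

The closest precedent for our exponent is in off-policy evaluation. Hu and Wager [8] showed that estimation rates can depend on the product of a mixing time and a logarithmic overlap constant. For fully observed MDPs, their work and that of Mehrabi and Wager [14] exhibit the exponent $1/(1+\kappa)$ and the threshold $\kappa=1$. There, one policy is evaluated from data generated by another, and the difficulty disappears if the learner may choose the actions. Our lower bound must hold for learners that explore freely. Our upper bound must pay for exploration and cope with adversarial rewards. Even for stationary rewards, exploring first and then committing with those estimation rates would give the larger exponent $\max\{2/3,(1+\kappa)/(2+\kappa)\}$.

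Our algorithm combines Exp4 [2], the use of stationary distributions as decision variables [3], and the delayed estimates and slowly changing weights of [15]. Eldowa et al. [5] analyze Exp4 when each round gives a fresh sample from the chosen policy. They bound its regret by a chi-squared capacity and prove lower bounds for three families of policy sets. We use an $n$-point version of their capacity. We control it by an approximate form of the covering quantities of McMahan and Streeter [13] and Xie et al. [18], which we derive from mixing alone.

Trees are the standard hard instances for episodic learning with a policy class [9, 10], and our worst-case lower bound uses trees with random resets. Our lower bound for an arbitrary kernel charges the learner for information, in the spirit of Foster et al. [7]. Recent minimax results for adversarial MDPs, such as [12], concern episodic problems and depend polynomially on the number of states.

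Section II defines the problem and Section III states the assumptions. Section IV presents the algorithm and the results, which are proved in Section V.

## II. Notation and problem definition

An MDP has a finite state space $\mathcal X$, an action set $\mathcal A$ of size $A\ge2$, a kernel $P(\cdot|x,a)$ and an initial distribution $P_1$. Write $\mathcal Z=\mathcal X\times\mathcal A$ and $z_t=(x_t,a_t)$. A *policy* is a stationary, possibly stochastic rule $\pi(a|x)$, and $P^\pi$ is its transition matrix.

Distributions are row vectors, $e_x$ is the point mass at $x$, and $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$. The *span* of $f$ is $\mathrm{sp}(f)=\max f-\min f$. We write $u_+=\max\{u,0\}$ and set $0/0=0$.

### A. Online learning against a class of policies

The learner knows $P$, $P_1$, $T$ and a class $\Pi$. Reward functions $r_1,\dots,r_T:\mathcal Z\to[0,1]$ are fixed before play. At time $t$ the learner sees $x_t$, chooses $a_t$ by any randomized, history-dependent rule, and observes $r_t(z_t)$. The next state is drawn from $P(\cdot|z_t)$. The learner need not follow policies in $\Pi$.

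Let $\widehat R_T$ and $R_T^\pi$ be the expected total rewards of the learner and of $\pi$, both started from $P_1$. The regret and its minimax value are
$$\hat L_T(\Pi)=\max_{\pi\in\Pi}R_T^\pi-\widehat R_T,\qquad V_T(P,\Pi)=\inf_{\text{learner}}\ \sup_{r_1,\dots,r_T}\hat L_T(\Pi).$$

A class of deterministic policies *shatters* a set of states if one can assign two distinct actions to each of these states so that every combination of the assigned actions is realized in the class. The *Natarajan dimension* is the largest size of a shattered set. It is at most $\log_2|\Pi|$, and for $A=2$ it is the VC dimension.

## III. Assumptions on the transition probability kernel

We use the mixing condition of [6, 15]. Fix $\tau>0$ and put $\theta=e^{-1/\tau}$.

**Assumption A1:** Every policy $\pi$ satisfies $\|(\mu-\mu')P^\pi\|_1\le\theta\|\mu-\mu'\|_1$ for all distributions $\mu,\mu'$ on $\mathcal X$.

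Under A1, each policy has a unique stationary distribution $\mu^\pi_{\rm st}$. We will often use $\sum_{i\ge1}\theta^i\le\tau$. The second assumption of [15] is the following.

**Assumption A2:** $\mu_{\rm st}^\pi(x)\ge\beta>0$ for all $\pi$ and $x$.

Our upper bounds do not need A2. Our worst-case lower bound holds even under A2, with $\beta$ within a factor $2(\tau+1)$ of its largest possible value $1/|\mathcal X|$.

Let $V_T^*(\tau,A,d)$ be the supremum of $V_T(P,\Pi)$ over all finite MDPs with $A$ actions that satisfy A1, and all classes of deterministic policies with Natarajan dimension at most $d$.

## IV. Learning with a restricted class under bandit feedback

### A. Preliminaries

Let $\mu^\pi(x,a)=\mu^\pi_{\rm st}(x)\pi(a|x)$. Any mixture $\bar\mu$ of such distributions equals $\mu^\sigma$ for the policy $\sigma(a|x)\propto\bar\mu(x,a)$, taken to be uniform at states of zero mass. Indeed, the stationarity equations are linear in $\bar\mu$, and stationary distributions are unique.

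For a class $\Pi$ and an integer $n\ge1$, define
$$W_\Pi(n)=\sup_{\pi_1,\dots,\pi_n\in\Pi}\ \sum_{z}\frac{\sum_i\mu^{\pi_i}(z)^2}{\sum_i\mu^{\pi_i}(z)},\tag{1}$$
where repetitions are allowed. This measures how many of $n$ policies can be told apart from one stationary sample. We have $1\le W_\Pi(n)\le n$, the first inequality by Cauchy–Schwarz.

We write $W_P(n)$ when $\Pi$ consists of all policies. The supremum is then attained, because the distributions $\mu^\pi$ form a compact set.

### B. The algorithm

The algorithm works with losses $\ell_t=1-r_t$ and blocks of length
$$N=\lceil\tau\ln T\rceil,\qquad\text{so that }\theta^N\le1/T.$$
Let $J=\lfloor T/N\rfloor$ and $\mathcal B_j=\{(j-1)N+1,\dots,jN\}$. Let $\mathcal F_j$ be generated by the history up to and including the state $x_{jN+1}$, and set $\mathcal F_{-1}=\mathcal F_0$.

---

**Algorithm 1.** Input: a finite class $\Pi$ and an integer $n\ge4$.

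Let $p_1=p_2$ be uniform on $\Pi$. For $j=1,\dots,J$:

1. Set $\bar\mu_j=\sum_\pi p_j(\pi)\mu^\pi$. During $\mathcal B_j$, follow the policy $\sigma_j$ with $\mu^{\sigma_j}=\bar\mu_j$.
2. For $t\in\mathcal B_j$, compute $\nu_t(z)=\mathbb P[z_t=z\mid\mathcal F_{j-2}]$ and $\lambda_t(z)=\max\{\nu_t(z),\bar\mu_j(z)\}$.
3. For $\pi\in\Pi$, set
$$y_j(\pi)=\frac1{nN}\sum_{t\in\mathcal B_j}\frac{\mu^\pi(z_t)\,\ell_t(z_t)}{\lambda_t(z_t)}.$$
4. Set $p_{j+2}=p_{j+1}e^{-y_j}/Z_j$, where $Z_j=\langle p_{j+1},e^{-y_j}\rangle$.

Act arbitrarily in the remaining steps.

---

Because the update is delayed, $p_{j-1}$ and $p_j$ are $\mathcal F_{j-2}$-measurable. Thus, for $j\ge2$ and $t=(j-1)N+1+i\in\mathcal B_j$,
$$\nu_t(x,a)=\Big(e_{x_{(j-2)N+1}}(P^{\sigma_{j-1}})^N(P^{\sigma_j})^i\Big)(x)\ \sigma_j(a|x).\tag{2}$$
For $j=1$, the state marginal is $e_{x_1}(P^{\sigma_1})^i$. So the learner can compute $\nu_t$.

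The maximum in step 2 takes the place of Assumption A2. Since $\lambda_t\ge\nu_t$, no policy's loss is overestimated in expectation. Since $\lambda_t\ge\bar\mu_j$, we have
$$\langle p_j,y_j\rangle\le1/n\tag{3}$$
on every trajectory, however rare the visited states are.

### C. Main results

For real $D\ge1$ and integers $k\ge0$, define
$$\varphi_k(D)=\min\Big\{T\theta^k,\ \sqrt{D\,A^{k+1}\,T\theta^k}\Big\},\qquad \Phi(D)=\max_{k\ge0}\varphi_k(D).$$

**Theorem 1 (Worst-case kernel):** There are universal constants $c,C>0$ such that, for all $T\ge16$, $\tau>0$, $A\ge2$ and $d\ge1$,
$$c\,\Phi(d)\ \le\ V_T^*(\tau,A,d)\ \le\ C\,\Phi(d)\ln^2T.$$
The lower bound holds even among MDPs that also satisfy A2 with $\beta=1/(2(\tau+1)|\mathcal X|)$.

**Corollary 1 (The threshold):** Let $\kappa=\tau\ln A$ and $T\ge\max\{16,dA\}$. If $\kappa\le1$, then
$$c\sqrt{dAT}\le V_T^*(\tau,A,d)\le C\sqrt{dAT}\,\ln^2T.$$
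If $\kappa>1$, then
$$c\,\theta\,T\Big(\frac{dA}T\Big)^{\frac1{1+\kappa}}\le V_T^*(\tau,A,d)\le C\,T\Big(\frac{dA}T\Big)^{\frac1{1+\kappa}}\ln^2T.$$

With two actions, square-root regret is therefore available exactly when $\theta\le1/2$. For $\theta=0.9$, the optimal exponent of $T$ is about $0.87$, already for $d=1$.

A particular kernel may be much easier than the worst one. Its difficulty is captured by
$$n_T(P)=\min\{n\ge1:\ n^2\ge T\,W_P(n)\},$$
which lies between $\sqrt T$ and $T$.

**Theorem 2 (Every kernel):** Let $P$ satisfy A1, let $P_1$ be arbitrary, and let $T\ge16$.

(i) Every finite class $\Pi$ of possibly stochastic policies satisfies
$$V_T(P,\Pi)\le n_T(P)\,(N\ln|\Pi|+5)+5N.$$

(ii) Some class $\Pi$ of at most $n_T(P)$ deterministic policies satisfies
$$V_T(P,\Pi)\ge c'\,\frac{n_T(P)}{\ln T}-\tau-1,$$
where $c'>0$ is a universal constant.

Hence, for fixed $\tau$ and large $T$, we have $\sup_{|\Pi|\le T}V_T(P,\Pi)=\tilde\Theta(n_T(P))$, uniformly over kernels satisfying A1.

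### D. Discussion and future work

*a) The price of bandit feedback:* With full information, the bound of [1] applied to the cover in Lemma 3 gives regret $\tilde O(\sqrt{dT})$ for all fixed $\tau$ and $A$. The threshold is thus caused by the feedback. Above it, bandit feedback changes the exponent of $T$.

*b) Simple classes:* For $A=2$ and $d=1$, the hard class can be taken to consist of threshold rules on a subset of $[0,1]$, with rewards that are i.i.d. over time (Section V-E). On the other hand, similar stochastic policies can be easy even when $\kappa>1$. Let
$$\Lambda=\max_x\sum_a\sup_{\pi\in\Pi}\pi(a|x)\le A.\tag{4}$$
If $\Lambda\theta<1$, Lemma 2 gives $W_\Pi(n)\le2\Lambda/(1-\Lambda\theta)$ for every $n$. Proposition 1 then gives square-root regret for finite $\Pi$, with no dependence on $|\mathcal X|$.

*c) Limitations:* The hard MDP in Theorem 1 depends on $T$. This is necessary above the threshold, since each fixed MDP satisfying A1 and A2 has regret $\tilde O(\sqrt T)$ by [15]. Theorem 2(ii) concerns a suitably chosen class, not every class. Algorithm 1 enumerates its input class, and we make no claim of computational efficiency. The exact logarithmic factors remain open.

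## V. Proofs

We first derive both theorems from two propositions, whose proofs occupy Sections V-C to V-E. Throughout, $T\ge16$, so $\tau\le N\le(\tau+1)\ln T$. We need two standard consequences of A1.

**Lemma 1:** Assume A1, and let $g,g_1,g_2,\dots$ be functions on $\mathcal Z$ of span at most $1$.

(a) Under any policy $\pi$ and any initial distribution,
$$\Big|\mathbb E\sum_{t\le T}g_t(z_t)-\sum_{t\le T}\langle\mu^\pi,g_t\rangle\Big|\le\tau+1.$$

(b) The value $\rho=\max_\pi\langle\mu^\pi,g\rangle$ is attained by a deterministic policy. From any state, any history-dependent strategy has $\mathbb E\sum_{t\le m}g(z_t)\le m\rho+\tau+1$.

*Proof:* The law of $z_t$ under $\pi$ is within total variation distance $\theta^{t-1}$ of $\mu^\pi$. This gives (a).

For (b), the MDP is unichain. Hence there is a function $v$ with
$$\rho+v(x)=\max_a\Big\{g(x,a)+\sum_{x'}P(x'|x,a)v(x')\Big\},$$
and a deterministic policy $\pi$ attaining these maxima is optimal [16, Section 8.4]. By A1, $\mathrm{sp}(P^\pi v)\le\theta\,\mathrm{sp}(v)$. So $\mathrm{sp}(v)\le1+\theta\,\mathrm{sp}(v)$, which gives $\mathrm{sp}(v)\le\tau+1$. Now sum the inequalities $\mathbb Eg(z_t)\le\rho+\mathbb Ev(x_t)-\mathbb Ev(x_{t+1})$. ∎

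### A. Proof of Theorem 1

**Proposition 1:** Under A1, for every finite class $\Pi$ and integer $n\ge4$, Algorithm 1 satisfies
$$\hat L_T(\Pi)\le nN\ln|\Pi|+\frac{5T\,W_\Pi(n)}n+5N.$$

**Proposition 2:** Let $k$ be an integer with $0\le k\le T/2$ and $A^{k+1}\ge\tau+1$. There is an MDP satisfying A1, and A2 with $\beta=1/(2(\tau+1)|\mathcal X|)$, together with a class $\Pi$ of Natarajan dimension at most $d$, such that $V_T(P,\Pi)\ge\varphi_k(d)/140$.

To apply Proposition 1, we must bound $W_\Pi$ and replace $\Pi$ by a small cover. The next lemma is the source of the threshold. Its proof shows that one function dominates all stationary distributions up to a small remainder.

**Lemma 2:** Under A1, with $\Lambda$ as in (4), for all integers $n\ge1$ and $K\ge0$,
$$W_\Pi(n)\le2\Lambda\sum_{k=0}^{K-1}(\Lambda\theta)^k+n\theta^K.$$

*Proof:* Let $x\ne x'$ and $a,a'\in\mathcal A$. Apply A1 to $e_x$, $e_{x'}$ and a policy that takes $a$ at $x$ and $a'$ at $x'$. This gives
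$$\sum_y\big(P(y|x,a)-P(y|x',a')\big)_+\le\theta.$$
Let $\xi$ be the pointwise maximum of two rows of $P$ that belong to different states. If $|\mathcal X|=1$, let $\xi=1$. Then $\xi$ has mass at most $2$, and
$$Q(y|x,a)=\big(P(y|x,a)-\xi(y)\big)_+$$
has mass at most $\theta$ for every $(x,a)$.

Put $\bar\pi(a|x)=\sup_{\pi\in\Pi}\pi(a|x)$, and define
$$Q^\pi(x,y)=\sum_a\pi(a|x)Q(y|x,a),\qquad\bar Q(x,y)=\sum_a\bar\pi(a|x)Q(y|x,a).$$
Their row sums are at most $\theta$ and $\Lambda\theta$ respectively, and $Q^\pi\le\bar Q$ for $\pi\in\Pi$. Stationarity gives $\mu^\pi_{\rm st}\le\xi+\mu^\pi_{\rm st}Q^\pi$. Iterating,
$$\mu^\pi_{\rm st}\le\sum_{k<K}\xi\bar Q^k+\mu^\pi_{\rm st}(Q^\pi)^K.$$

Set $w(x,a)=\bar\pi(a|x)\sum_{k<K}(\xi\bar Q^k)(x)$. Its mass is at most $2\Lambda\sum_{k<K}(\Lambda\theta)^k$, and $\sum_z(\mu^\pi(z)-w(z))_+\le\theta^K$ for each $\pi\in\Pi$. Finally, the summand in (1) is at most
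$$\max_i\mu^{\pi_i}(z)\le w(z)+\sum_i\big(\mu^{\pi_i}(z)-w(z)\big)_+.$$
Summing over $z$ proves the claim. ∎

For the cover we use Dudley's packing argument [4] and Natarajan's lemma [17, Lemma 29.4]. The latter states that a class of Natarajan dimension at most $d$, with $A$ labels, has at most $(mA^2)^d$ restrictions to a set of $m$ points.

**Lemma 3:** Assume A1 and $A,d\le T$. A class $\Pi$ of Natarajan dimension at most $d$ has a subclass $\Pi'$, independent of the rewards, such that
$$\ln|\Pi'|\le14dN\ln T\qquad\text{and}\qquad\hat L_T(\Pi)\le\hat L_T(\Pi')+2\tau+5.$$

*Proof:* Fix a state $x_0$. Start from $x_0$, take uniformly random actions, and let $\chi$ be the law of the state at a uniformly random time in $\{1,\dots,N+1\}$. Put $\varepsilon=1/(T(N+1)A^N)$. Let $\Pi'$ be a maximal subset of $\Pi$ whose members pairwise disagree on sets of $\chi$-measure greater than $\varepsilon$.

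Each $\pi\in\Pi$ has some $\pi'\in\Pi'$ with $\chi(\pi\ne\pi')\le\varepsilon$. A state trajectory from $x_0$ with at most $N$ transitions is at most $A^N$ times as likely under $\pi$ as under uniform actions. So $\pi$ meets the disagreement set within $N+1$ steps with probability at most $(N+1)A^N\varepsilon=1/T$.

Couple the two policies until that happens, and apply A1 to each. This gives
$$\tfrac12\|\mu^\pi-\mu^{\pi'}\|_1\le1/T+2\theta^N\le3/T.$$
By Lemma 1(a), $R_T^\pi-R_T^{\pi'}\le3+2(\tau+1)$.

It remains to bound $L=\ln|\Pi'|$, and we may assume $|\Pi'|\ge2$. Draw $m=\lceil2L/\varepsilon\rceil\le3L/\varepsilon$ independent states from $\chi$. By a union bound, they separate all pairs in $\Pi'$ with positive probability. Natarajan's lemma then gives
$$\frac Ld\le\ln\frac{3dA^2}{\varepsilon}+\ln\frac Ld\le\ln\frac{3dA^2}\varepsilon+\frac L{2d}.$$
Since $3dA^2/\varepsilon\le T^{2N+5}\le T^{7N}$, the bound on $L$ follows. ∎

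*Proof of Theorem 1:* We first record some properties of $\Phi$. Let $K(D)$ be the least $k$ with $T\theta^k\le DA^{k+1}$, so that $K(D)\le\log_2T$. The minimum defining $\varphi_k(D)$ equals its second entry for $k<K(D)$ and its first entry for $k\ge K(D)$. Hence $\Phi(D)$ is attained at some $k\le K(D)$.

The function $\Phi$ is nondecreasing, and $\Phi(bD)\le\sqrt b\,\Phi(D)$ for $b\ge1$. With $s=\lfloor\tau\rfloor$, we have $\theta^s\ge1/e$ and $A^s\ge2^s$, so
$$\varphi_{k+s}(D)\ge e^{-1}\varphi_k(2^sD).\tag{5}$$
As $(\tau+1)^2\le(s+2)^2\le5\cdot2^s$, it follows that
$$\Phi\big((\tau+1)^2D\big)\le e\sqrt5\,\Phi(D).\tag{6}$$

*Upper bound.* If $A\ge T$ or $d\ge T$, then $\Phi(d)=T$ and there is nothing to prove. Otherwise, put $D=14dN^2\ln T$ and $K=K(D)$. We claim that
$$V_T(P,\Pi)\le(6\sqrt{2K}+11)\,\Phi(D).\tag{7}$$
This is trivial if $D\ge T$, because then $\Phi(D)=T$. So let $D<T$, in which case $D\le\varphi_0(D)\le\Phi(D)$.

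Put $G=2A\sum_{k<K}(A\theta)^k$. By the definition of $K$,
$$TDG=2\sum_{k<K}\varphi_k(D)^2\le2K\Phi(D)^2,\qquad T\theta^K\le\Phi(D).$$
Run Algorithm 1 on the class $\Pi'$ of Lemma 3, with $n=4+\lceil\sqrt{TG/D}\rceil$. Since $5N+2\tau+5\le D$, Proposition 1 and Lemma 2 give
$$\hat L_T(\Pi)\le nD+\frac{5TG}n+5T\theta^K+D\le6\sqrt{TDG}+6D+5\Phi(D).$$
This proves (7). Finally, $D\le14d(\tau+1)^2\ln^3T$, so (6) gives $\Phi(D)\le e\sqrt{70}\,\Phi(d)\ln^{3/2}T$. Together with $K\le\log_2T$, this yields the upper bound.

*Lower bound.* First let $\tau\le\log_2T$. Choose $k^*\le\log_2T$ attaining $\Phi(d)$, and put $k=k^*+s$. Then
$$k\le2\log_2T\le T/2,\qquad A^{k+1}\ge2^{s+1}\ge\tau+1.$$
Proposition 2 and (5) give $V_T(P,\Pi)\ge\Phi(d)/(140e)$.

If $\tau>\log_2T$, use the instance for $\tau'=\log_2T$. It satisfies A1 with $\tau$, and A2 with the required $\beta$. Computed with $\tau'$, the value of $\Phi(d)$ is at least $Te^{-K(d)/\tau'}\ge T/e$. Computed with $\tau$, it is at most $T$. So only one further factor $e$ is lost. ∎

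*Proof of Corollary 1:* If $\kappa\le1$, then $A\theta\le1$. Thus $\varphi_k(d)$ is nonincreasing in $k$, and $\Phi(d)=\sqrt{dAT}$.

If $\kappa>1$, the first entry of $\varphi_k(d)$ decreases in $k$ and the second increases. They meet at the real number $k_0\ge0$ with $\theta^{k_0}=(dA/T)^{1/(1+\kappa)}$. Hence
$$\theta\,T\theta^{k_0}\le\varphi_{\lceil k_0\rceil}(d)\le\Phi(d)\le T\theta^{k_0}.\qquad∎$$

### B. Proof of Theorem 2

Part (i) is Proposition 1 with $n=n_T(P)\ge4$, since $TW_\Pi(n)/n\le n$ for this choice.

For part (ii), put
$$n=n_T(P)-1,\qquad W=W_P(n),\qquad H=\sum_{k=1}^n\frac1k\le1+\ln T.$$
By the minimality of $n_T(P)$, we have $n^2<TW$. It suffices to find a class of at most $n+1$ deterministic policies with
$$V_T(P,\Pi)\ge\frac n{4096H}-\tau-1.\tag{8}$$

*Case a) $W\le128H$.* Take two constant policies. Let the rewards depend only on the action, with reward zero for all other actions. By simulating the states, any learner yields a two-armed bandit algorithm with no larger regret. The latter has worst-case regret at least $\sqrt T/20$ [2, Theorem 5.1]. Since $n\le\sqrt{128HT}$, inequality (8) follows.

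*Case b) $W>128H$.* Let $\mu_1,\dots,\mu_n$ attain the supremum in (1), and define
$$f_i=\frac{\mu_i}{\sum_j\mu_j},\qquad I=\sum_if_i^2,\qquad g_0=-\frac I2,\qquad g_i=f_i-\frac I2\quad(1\le i\le n).$$
The term $f_i$ is a hidden bonus, and $-I/2$ penalizes the pairs that reveal most about the bonuses. We have $\sum_if_i\le1$, every $g_i$ takes values in $[-1/2,1/2]$, and
$$\sum_i\langle\mu_i,f_i\rangle=\sum_i\langle\mu_i,I\rangle=W.$$

Let $\rho_i=\max_\pi\langle\mu^\pi,g_i\rangle$. Let $\Pi$ contain one deterministic maximizer for each $i=0,\dots,n$. The last display gives $\rho_0\ge-W/(2n)$ and $\sum_{i\ge1}\rho_i\ge W/2$. Relabel so that $\rho_1\ge\dots\ge\rho_n$. Some $k$ satisfies
$$\rho_k\ge\frac W{2kH},\tag{9}$$
since otherwise the sum would be less than $W/2$.

Put $\alpha=1/1024$ and $\delta=\alpha kn/(TW)\le\alpha$. In environment $i$, the rewards $r_t(z)$ are independent Bernoulli variables with mean $1/2+\delta g_i(z)$, drawn before play. Write $\mathbb P_i$ for the law of the learner's history in this environment.

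Fix a learner with worst-case regret $R$. We may assume $R+\tau+1\le n$, since otherwise $R$ already exceeds the right-hand side of (8). In environment $0$, Lemma 1(a) gives
$$R\ge\delta\Big(T\rho_0-(\tau+1)+\tfrac12\mathbb E_0\sum_tI(z_t)\Big).$$
Therefore $\delta\,\mathbb E_0\sum_tI(z_t)\le2n+\alpha k\le3n$. Using $n^2<TW$, we obtain
$$\delta^2\,\mathbb E_0\sum_tI(z_t)\le3n\delta\le3\alpha k.$$
Also, $\sum_i\sum_tf_i(z_t)\le T$. Averaging over $1\le i\le k$, we find an index $i$ such that
$$\mathbb E_0\sum_tf_i(z_t)\le\frac{2T}k,\qquad\delta^2\,\mathbb E_0\sum_tf_i(z_t)^2\le6\alpha.\tag{10}$$

The relative entropy between Bernoulli laws with means $u,v\in[1/4,3/4]$ is at most $\frac{16}3(u-v)^2$. By the chain rule and (10), $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le32\alpha$. By Pinsker's inequality, the two laws are within total variation distance $1/8$.

Let $E$ be the event that $\sum_tf_i(z_t)\ge T\rho_i/4$. Markov's inequality, (9) and (10) give
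$$\mathbb P_0(E)\le\frac8{k\rho_i}\le\frac{16H}W\le\frac18,$$
and hence $\mathbb P_i(E)\le1/4$.

Stop when the running sum of $f_i$ first reaches $T\rho_i/4$, or at time $T$ if it never does. Since $g_i\le f_i\le1$, the sum of $g_i$ up to the stopping time is at most $T\rho_i/4+1$. Steps remain only on $E$, and by Lemma 1(b) they contribute at most $T\rho_i+\tau+1$ in conditional expectation. Thus
$$\mathbb E_i\sum_tg_i(z_t)\le\frac{T\rho_i}2+1+\frac{\tau+1}4.$$
Under the $i$th policy of $\Pi$, the same expected sum is at least $T\rho_i-(\tau+1)$. By (9),
$$R\ge\delta\Big(\frac{T\rho_i}2-3(\tau+1)\Big)\ge\frac{\alpha n}{4H}-\tau-1.$$
This proves (8). ∎

### C. General tools for the proof of Proposition 1

We first show that the weights change slowly.

**Lemma 4:** For $1\le j\le J+1$, we have $p_{j+1}\le2p_j$ pointwise and $\|p_{j+1}-p_j\|_1\le4/n$.

*Proof:* Both claims hold for $j=1$. If they hold for $j$, then (3) gives
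$$Z_j\ge1-\langle p_{j+1},y_j\rangle\ge1-2/n\ge1/2.$$
Since $Z_jp_{j+2}\le p_{j+1}$, we get $p_{j+2}\le2p_{j+1}$ and
$$\|p_{j+2}-p_{j+1}\|_1=2\sum_\pi\big(p_{j+2}(\pi)-p_{j+1}(\pi)\big)_+\le2(1-Z_j)\le4/n.\qquad∎$$

The estimates may have very large variance. We therefore measure them with the increasing convex function $h(u)=u^2/(1+u)$, $u\ge0$, which grows only linearly.

**Lemma 5:** For every $\pi\in\Pi$,
$$\sum_{j=1}^J\big(\langle p_j,y_j\rangle-y_j(\pi)\big)\le\ln|\Pi|+\frac52\sum_{j=1}^J\langle p_j,h(y_j)\rangle.$$

*Proof:* From $p_{J+2}(\pi)\le1$ we get $-\sum_j\ln Z_j\le\ln|\Pi|+\sum_jy_j(\pi)$. Set $y_0=0$. All normalizers are at most $1$, so $p_{j+1}\ge p_je^{-y_{j-1}}$. Hence
$$-\ln Z_j\ge1-Z_j\ge\big\langle p_j,\ e^{-y_{j-1}}(1-e^{-y_j})\big\rangle.$$

For $u\ge0$, we have $u/(1+u)\le1-e^{-u}\le2u/(2+u)$, where the second inequality is equivalent to $\tanh(u/2)\le u/2$. Thus $1-e^{-u}\ge u-h(u)$ and $(1-e^{-u})^2\le h(u)$. For $u,v\ge0$, it follows that
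$$e^{-u}(1-e^{-v})=(1-e^{-v})-(1-e^{-u})(1-e^{-v})\ge v-\tfrac32h(v)-\tfrac12h(u).$$
Apply this with $u=y_{j-1}$ and $v=y_j$, and sum over $j$. For $j\ge2$, Lemma 4 gives $\langle p_j,h(y_{j-1})\rangle\le2\langle p_{j-1},h(y_{j-1})\rangle$, which completes the proof. ∎

**Lemma 6:** For $1\le j\le J$, we have $\mathbb E[\langle p_j,h(y_j)\rangle\mid\mathcal F_{j-2}]\le W_\Pi(n)/n^2$.

*Proof:* By convexity and $\ell_t\le1$, the value $h(y_j(\pi))$ is at most the average over $t\in\mathcal B_j$ of $h\big(\mu^\pi(z_t)/(n\lambda_t(z_t))\big)$. Since $\lambda_t\ge\nu_t$ and $\lambda_t\ge\bar\mu_j$, each of these terms has conditional expectation at most
$$\frac1n\sum_z\frac{\mu^\pi(z)^2}{\mu^\pi(z)+n\bar\mu_j(z)}.$$

With $p_j$ fixed, draw $\pi_1,\dots,\pi_n$ independently from $p_j$. Jensen's inequality, applied conditionally on $\pi_1$, gives
$$\sum_\pi p_j(\pi)\frac{\mu^\pi(z)^2}{\mu^\pi(z)+n\bar\mu_j(z)}\le\mathbb E\,\frac{\mu^{\pi_1}(z)^2}{\sum_i\mu^{\pi_i}(z)}=\frac1n\,\mathbb E\,\frac{\sum_i\mu^{\pi_i}(z)^2}{\sum_i\mu^{\pi_i}(z)},$$
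where the equality holds by symmetry. Sum over $z$ and use (1). ∎

### D. Proof of Proposition 1

Since $\nu_t\le\lambda_t$,
$$nN\,\mathbb E[y_j(\pi)\mid\mathcal F_{j-2}]\le\sum_{t\in\mathcal B_j}\langle\mu^\pi,\ell_t\rangle.$$
Since $\nu_t\bar\mu_j/\lambda_t=\min\{\nu_t,\bar\mu_j\}$,
$$nN\,\mathbb E[\langle p_j,y_j\rangle\mid\mathcal F_{j-2}]\ge\sum_{t\in\mathcal B_j}\Big(\langle\nu_t,\ell_t\rangle-\tfrac12\|\nu_t-\bar\mu_j\|_1\Big).$$
In the first block, each subtracted term is at most $1$. For $j\ge2$, equation (2), A1 and Lemma 4 give
$$\tfrac12\|\nu_t-\bar\mu_j\|_1\le\theta^N+\tfrac12\|\bar\mu_{j-1}-\bar\mu_j\|_1\le\frac1T+\frac2n.$$

Multiply the inequality of Lemma 5 by $nN$, take expectations and apply Lemma 6. Using $\mathbb E\langle\nu_t,\ell_t\rangle=\mathbb E\ell_t(z_t)$, we obtain
$$\sum_{t\le JN}\big(\mathbb E\ell_t(z_t)-\langle\mu^\pi,\ell_t\rangle\big)\le nN\ln|\Pi|+\frac{5TW_\Pi(n)}{2n}+N+1+\frac{2T}n.$$
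The steps after time $JN$ add at most $N$. Replacing the stationary loss of $\pi$ by its actual expected loss adds at most $\tau+1$, by Lemma 1(a). The result follows from $W_\Pi(n)\ge1$ and $2N+\tau+2\le5N$. ∎

### E. Proof of Proposition 2

*The MDP.* The states are the pairs $(i,w)$, where $1\le i\le d$ and $w$ is a word over $\mathcal A$ of length at most $k$, together with a nonempty set of idle states. The pairs form $d$ trees. Let $P_1$ be the equal mixture of the uniform distribution on the roots and the uniform distribution on the idle states.

At every step, with probability $1-\theta$, a *reset* draws the next state from $P_1$. Otherwise, action $a$ moves $(i,w)$ to $(i,wa)$ if $|w|<k$, while leaves and idle states stay where they are. The common reset distribution ensures A1. We arrange A2 at the end of the proof.

*The class.* Fix a default action $a_0$. For $\omega=(\omega_1,\dots,\omega_d)\in(\mathcal A^{k+1})^d$, define $\pi_\omega$ as follows. If $w$ is a prefix of $\omega_i$, then at $(i,w)$ it takes the next letter of $\omega_i$. Everywhere else it takes $a_0$.

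Consider distinct states $(i,w)$ and $(i,w')$ with $|w|\le|w'|$. Of any two actions assigned to $(i,w')$, one differs from $a_0$. Taking that action forces $w'$ to be a prefix of $\omega_i$, which determines the action at $(i,w)$. So a shattered set contains at most one state of each tree, and it contains no idle state. The dimension is therefore at most $d$.

*The rewards.* Call the pair consisting of a leaf $(i,w)$ and an action $a$ the *arm* $wa$ of tree $i$. Each tree has $M=A^{k+1}$ arms. Draw $\omega$ uniformly. All arms have independent Bernoulli rewards with mean $1/2$, except that arm $\omega_i$ of tree $i$ has mean $1/2+\delta$, where $\delta\le1/4$ is chosen below. All other rewards are zero.

*Time spent at the leaves.* Let $m_i$ be the number of steps spent at leaves of tree $i$. It depends only on the initial state and on the times and destinations of the resets.

The event $E_t$ of being at such a leaf at time $t$ is impossible for $t\le k$, and has probability $q=\theta^k/(2d)$ for $t>k$. Hence $\bar m:=\mathbb Em_i=(T-k)q$. For $t'>t>k$, distinguish whether a reset occurs between the two times. This gives $\mathbb P(E_{t'}\mid E_t)\le\theta^{t'-t}+q$, and so
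$$\mathbb Em_i^2\le\bar m(\bar m+2\tau+1)\le\bar m(\bar m+2M).$$
By Cauchy–Schwarz,
$$\mathbb Em_i^{3/2}\le\bar m\sqrt{\bar m+2M}.\tag{11}$$

*The regret.* The policy $\pi_\omega$ pulls arm $\omega_i$ at all of these $m_i$ steps. For the learner, we use the change of measure of [2].

Fix $i$. Condition on the initial state, on the times and destinations of all resets, and on $\omega_j$ for $j\ne i$. Let $u_b$ count the pulls of arm $b$ in tree $i$, so that $\sum_bu_b=m_i$. Let $\mathbb P_b$ be the conditional law of the history when $\omega_i=b$, and let $\mathbb P_0$ be the law when all arms of tree $i$ have mean $1/2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=-\tfrac12\ln(1-4\delta^2)\,\mathbb E_0u_b\le3\delta^2\,\mathbb E_0u_b.$$
By the inequalities of Pinsker and Jensen,
$$\frac1M\sum_b\mathbb E_bu_b\le\frac{m_i}M+m_i\,\delta\sqrt{\frac{3m_i}{2M}}.$$

Choose $\delta=\frac15\sqrt{M/(\bar m+2M)}$ and remove the conditioning. By (11) and $M\ge2$, the learner pulls $\omega_i$ at most $3\bar m/4$ times in expectation. Summing over the trees, its average regret is at least
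$$\frac{d\delta\bar m}4\ \ge\ \frac{\min\{d\bar m,\ d\sqrt{\bar mM}\}}{20\sqrt3}\ \ge\ \frac{\varphi_k(d)}{80\sqrt3},$$
where we used $d\bar m\ge T\theta^k/4$. Some fixed reward sequence therefore causes at least this much regret.

*Adding Assumption A2.* In the reset distribution, replace the uniform law on the idle states by the uniform law on all states. Assumption A1 still holds, and now
$$\mu_{\rm st}^\pi(x)\ge\frac{1-\theta}{2|\mathcal X|}\ge\frac1{2(\tau+1)|\mathcal X|}.$$
If the trees make up a fraction $\epsilon$ of all states, each row of the kernel changes by at most $\epsilon$ in total variation. The regret of any learner on any reward sequence then changes by at most $2T^2\epsilon$. Since $80\sqrt3<140$, taking enough idle states completes the proof. ∎

The regret calculation uses only the fact that $\pi_\omega$ follows the path $\omega_i$ in tree $i$. For $\mathcal A=\{0,1\}$ and $d=1$, identify the node $w$ with the binary fraction $0.w1$, and place the idle states at other points of $[0,1]$. The threshold rule $x\mapsto\mathbb 1\{x\le0.\omega\}$ follows the path $\omega$, so the same lower bound holds for threshold rules.
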